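# Shadow Models Are Worst-Case Optimal under SETH for Assessing Membership Vulnerability of Logistic Regression at Low False Positive Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dorseuil, Atif and Cappé recently proposed scores that rank training points by membership inference vulnerability from a single trained model. We ask *how accurate any such assessment can be if it must cost less than training shadow models.* We consider models trained on random halves of a pool of $n$ points. Vulnerability is the true positive rate of the best per-point loss threshold at false positive rate $\alpha$.

For $\ell_2$-regularized logistic regression and polynomially small $\alpha$, we prove a tight worst-case lower bound under the randomized Strong Exponential Time Hypothesis (SETH). No algorithm running in time $(n/\alpha)^{1-\varepsilon}$ can tell a true positive rate near 1 from one of at most $1/10$, even with $O(\log n)$ features. This matches the cost of $1/\alpha$ shadow models. If each point may also have one feature of its own, no such algorithm can guarantee a recall of the most vulnerable points that exceeds chance by a constant.

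Linear regression behaves differently. For every pool with $p$ features, we estimate all $n$ vulnerabilities in $\tilde O(np^2+p^3/\alpha)$ arithmetic operations, up to a fixed additive error and a fixed relative slack in $\alpha$.

## 1 Introduction

A membership inference attack (MIA) tries to decide whether a given point was used to train a model [2]. Attacks are usually judged by their true positive rate (TPR) at a low false positive rate (FPR) [3], and this rate varies greatly between points [5]. The standard way to measure it is to retrain on many random halves of the data. At FPR $\alpha$, this takes about $1/\alpha$ *shadow models*.

Dorseuil, Atif and Cappé [1] propose to avoid that cost. In Gaussian linear regression, they express a point's vulnerability through its leverage and its structural error. They then derive influence-function and Newton-step scores for linear and logistic regression, and apply them to the last layer of a network. The scores often recover the most vulnerable points far better than chance, but they carry no recall guarantee. This raises our question: *could a better score, or any algorithm much cheaper than shadow models, assess vulnerability on every dataset?*

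The answer depends on the loss. With $O(\log n)$ features and $\alpha=1/n$, linear regression can be assessed in nearly linear time. Logistic regression trains in nearly linear time too, but under SETH its assessment needs nearly quadratic time. The lower bound applies to algorithms that see all the data and the trained model, so it includes corrections based on higher derivatives or on a few retrainings.

Section 2 reviews earlier work. Section 3 defines the problem and gives the algorithm for linear regression, with no distributional assumption. Section 4 gives the lower bounds for logistic regression, first for a single point and then for the recall metric of [1]. Proofs are in the appendices.

## 2 Related Work

**Per-Sample Vulnerability.** We use the random-split protocol of the likelihood ratio attack LiRA [3], with a loss threshold calibrated separately for each point [4]. Jälkö et al. [6] observe that the number of shadow models makes searching for the most vulnerable point at low FPR infeasible. Cheaper empirical predictors include the scores of [1] and training loss traces [7]. Rubinstein and Hopkins [8] prove accuracy bounds for influence functions and Newton steps under local regularity conditions. Their bounds concern the effect of deleting given points, whereas low-FPR vulnerability depends on rare training sets.

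**Lower Bounds for Privacy Auditing.** The closest results concern the verification of differential privacy. Gilbert and McMillan [9] prove query lower bounds for an untrusted black-box mechanism. Gaboardi, Nissim and Purser [10] prove hardness for arbitrary probabilistic circuits, by placing a Boolean formula inside the mechanism. Our learner is fixed, known and strongly convex, and only the data vary. We also obtain the optimal running-time exponent. Haghifam, Smith and Ullman [11] bound a different resource, the attacker's reference data. Backurs, Indyk and Schmidt [12] use SETH to show that training certain models is expensive, while training is cheap on our instances.

**Techniques.** Our reduction uses Williams's split of the variables of a formula [13] and the simulation of Boolean gates by linear constraints [14]. The elimination argument for ranking adapts the pruning used for approximable sets [15]. Half-samples indexed by Hadamard matrices go back to McCarthy [16]. Combining pairwise independence with a fast transform is familiar from the Goldreich–Levin algorithm [17].

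## 3 Assessing Vulnerability in the Linear Regression Case

### 3.1 Problem Setup and Notation

A *pool* consists of $n$ points $z_j=(x_j,y_j)$ with $x_j\in\mathbb R^p$. The training set $S\subseteq[n]$ contains each index independently with probability $1/2$. A deterministic learner returns $\hat\theta_S$, whose loss at $z_i$ is $\ell_i(S)$. We write $\mathbb P_{\rm IN}$ and $\mathbb P_{\rm OUT}$ for conditioning on $i\in S$ and on $i\notin S$.

The vulnerability of point $i$ is
$$
\mathrm{TPR}_i(\alpha)=\max_t\{\mathbb P_{\rm IN}(\ell_i<t):\ \mathbb P_{\rm OUT}(\ell_i<t)\le\alpha\}.
$$
We also use the attack success rate and the expected generalization gap:
$$
\mathrm{ASR}_i=\max_t\tfrac12\big(\mathbb P_{\rm IN}(\ell_i<t)+\mathbb P_{\rm OUT}(\ell_i\ge t)\big),\qquad
\mathbb E[\Delta\ell_i]=\mathbb E_{\rm OUT}\ell_i-\mathbb E_{\rm IN}\ell_i .
$$
For $\alpha,\tau\in(0,1)$, an *$(\alpha,\tau)$-estimate* for point $i$ is a number $T_i$ satisfying
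$$
\mathrm{TPR}_i((1-\tau)\alpha)-\tau\le T_i\le \mathrm{TPR}_i(\alpha)+\tau .
$$
The notation $\tilde O$ hides polylogarithmic factors.

### 3.2 The Cost of Shadow Models

The usual shadow-model estimate needs only pairwise independence.

**Lemma 3.1 (Estimation from Shadow Models).** *Let $S_1,\dots,S_B$ be uniform and pairwise independent, with $B\ge80/(\alpha\tau^2)$. For any learner and point $i$, the losses $\ell_i(S_b)$ and the memberships of $i$ yield an $(\alpha,\tau)$-estimate with probability at least $3/4$, in $\tilde O(B)$ operations.*

### 3.3 Many Shadow Models from One Pass

Consider the squared loss with any ridge penalty $\lambda\ge0$, taking the minimum-norm solution when needed. Fitting $B$ models separately reads the pool $B$ times. Pairwise independent models can share this work.

**Lemma 3.2 (Batched Shadow Models).** *For every power of two $B$, exact least-squares fits on $B$ uniform, pairwise independent training sets can be computed in $O(np^2+Bp^2\log B+Bp^3)$ arithmetic operations. Each membership can then be read off in $O(\log B)$ operations.*

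Evaluating every model at every point would still cost $nBp$. However, only $\tilde O(p/\tau^2)$ points can have an attack advantage of order $\tau$, and a few ordinary shadow models locate them.

**Theorem 3.3 (Distribution-Free Assessment).** *Let $\alpha\le\tau/2$. For linear regression on any pool, $(\alpha,\tau)$-estimates for all $n$ points can be computed with probability at least $1-1/n$ in*
$$
\tilde O\Big(\frac{np^2}{\tau^2}+\frac{p^3}{\alpha\tau^4}\Big)
$$
*arithmetic operations.*

For fixed $\tau$ and $\alpha\ge p/n$, this is $\tilde O(np^2)$, the cost of computing the leverage scores of [1] directly.

## 4 Lower Bounds for Logistic Regression

### 4.1 Setting

Let $y_j\in\{\pm1\}$ and
$$
\hat\theta_S=\arg\min_\theta\sum_{j\in S}\log\big(1+e^{-y_jx_j^\top\theta}\big)+\tfrac12\|\theta\|^2 .
$$
Thresholding the loss is equivalent to thresholding the margin $m_i=y_ix_i^\top\hat\theta_S$. Throughout this section, $\alpha=n^{-\gamma}$ for a fixed rational $\gamma>0$.

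We use two classes of pools.

- Pools in $\mathcal P_C$ have at most $C\log n$ features, with integer entries bounded by $(\log n)^C$.
- Pools in $\mathcal P_C^+$ have at most $C\log n$ shared features. Each point may also have one *private* feature, which is zero on all other points. Entries are integers bounded by $n^C$, stored sparsely.

On both classes, training to inverse-polynomial accuracy takes $\tilde O(n)$ time (Appendix B.5).

We assume SETH [18] for bounded-error randomized algorithms. By the sparsification lemma [19], it implies the following statement.

> For every $\varepsilon'>0$ there is $c$ such that satisfiability of CNF formulas with $N$ variables and at most $cN$ clauses cannot be decided in randomized time $O(2^{(1-\varepsilon')N})$.

### 4.2 Assessing a Single Point

We call point $i$:

- **exposed** if $\mathbb P_{\rm IN}(m_i<2)\le\alpha^2$ and $\mathbb P_{\rm OUT}(m_i>1)\le\alpha^2$;
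- **covered** if, for every $t$, $\mathbb P_{\rm OUT}(m_i>t+1/n)\le\alpha$ implies $\mathbb P_{\rm IN}(m_i>t)\le1/10$.

An exposed point has $\mathrm{TPR}_i(\alpha^2)\ge1-\alpha^2$, and a covered point has $\mathrm{TPR}_i(\alpha)\le1/10$. The slack $1/n$ makes the distinction insensitive to numerical error in training.

An auditor may also want to certify that a point is harmless. We call point $i$:

- **inert** if $\|x_i\|\cdot\mathbb E\|\hat\theta_{S\cup\{i\}}-\hat\theta_{S\setminus\{i\}}\|\le\alpha^2$;
- **leaking** if $\mathbb E[\Delta\ell_i]\ge\alpha$ and some interval $I$ satisfies $\mathbb P_{\rm IN}(m_i\in I)\ge\alpha$ and $\mathbb P_{\rm OUT}(\operatorname{dist}(m_i,I)\le1)\le\alpha^2$.

The loss is 1-Lipschitz in the margin, so an inert point has $\mathbb E[\Delta\ell_i]\le\alpha^2$.

**Theorem 4.1 (Optimality of Shadow Models).** *Assume SETH. For every $\gamma$ and every $\varepsilon\in(0,1)$, there is $C$ such that no algorithm running in time $O((n/\alpha)^{1-\varepsilon})$ solves either of the following problems with probability $2/3$ on all pools in $\mathcal P_C$:*

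*(a) given a point that is exposed or covered, decide which;*

*(b) given a point that is inert or leaking, decide which.*

*Both problems can be solved with $O(1/\alpha)$ training runs, in time $\tilde O(n/\alpha)$.*

Part (b) also bounds the cost of estimating the expected gap that motivates the scores of [1]. Additive error $\alpha/3$ is enough to solve it.

### 4.3 Recall of the Most Vulnerable Points

Fix an integer $R\ge2$. A pool is *$R$-separated* if its number of exposed points is within $n/\log n$ of $n/R$, and all but $n/\log n$ of its other points are covered. The *recall* of a list is the fraction of exposed points that it contains. A random list containing a fraction $f$ of the pool has expected recall $f$.

**Theorem 4.2 (Recall at Chance Level).** *Assume SETH. Fix $\gamma$, $\varepsilon\in(0,1)$, $R\ge2$ and $0<f<f'\le1$. There is $C$ such that no algorithm running in time $O((n/\alpha)^{1-\varepsilon})$ returns, on every $R$-separated pool in $\mathcal P_C^+$, a list of at most $fn$ points with expected recall at least $f'$.*

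*If $f>1/R$, then $O(\alpha^{-1}\log n)$ training runs and time $\tilde O(n/\alpha)$ give recall 1 with probability $1-o(1)$.*

Exposed points have $\mathrm{ASR}_i\ge1-\alpha^2$, and covered points have $\mathrm{ASR}_i\le1-\alpha/2$. Up to $o(n)$ points, the exposed points are therefore the top $1/R$ of the pool under either TPR or ASR. Taking $R=100$ and $f=0.05$ gives the evaluation used in [1]: recall of the top 1% within a list of 5%. Below the cost of shadow models, even a recall of 5.1% cannot be guaranteed.

### 4.4 The Hard Pools

The construction splits a search for a satisfying assignment in two. The random training set guesses about $\log_2(1/\alpha)$ variables, and training searches over about $\log_2 n$ others. The target's margin changes when both succeed.

**Parameters.** Let $\phi$ have $N$ variables and at most $cN$ clauses. We take $N$ large, with $\gamma,c,R$ fixed. Call $h=\lceil N/(1+\gamma)\rceil$ of the variables *witness variables*. Add $\lceil\gamma\log_2N\rceil$ new variables, each forced to be true by a unit clause. The $k$ non-witness variables, including the new ones, are *selector variables* $X_1,\dots,X_k$.

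Put $n=2^hN^{10}$. Since $N-h\le\gamma h$,
$$
\alpha2^k\le2N^{-9\gamma},\qquad n/\alpha\le2^NN^{O(1)}. \tag{1}
$$

The pool depends on sets $V_1,\dots,V_R\subseteq\{0,1\}^h$ of witness assignments, where we now also allow $R=1$. It has $R$ groups of $M$ *targets*. Its $p$ coordinates are arranged in five levels:

- level 0: one coordinate $w_0$;
- level 1: a coordinate $u_i$ for each selector variable;
- level 2: a coordinate $b_Q$ for each clause $Q$;
- level 3: a coordinate $o_g$ for each group;
- level 4: a private coordinate $\pi_j$ for each target.

Let $D=p+N^2$, $\Lambda=D^{12}$ and $W=N^8$. We write $w_v$ for a generic coordinate and relate it to the model by $w_v=\Lambda^{\operatorname{lev}(v)}\theta_v$.

**Points.** All labels are $+1$, so a point is specified by its margin as a linear form in $w$.

| Point | Copies | Margin |
|---|---|---|
| Anchor | $W$ | $w_0$ |
| Selector $i$ | 1 | $\Lambda^2(u_i-w_0)$ |
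| Clause $Q$ | $W$ | $\Lambda^2\big(b_Q-w_0+\sum_{X_i\in Q}u_i+\sum_{\neg X_i\in Q}(w_0-u_i)\big)$ |
| Witness $(g,\xi)$, $\xi\in V_g$ | $W$ | $\Lambda^2\big(o_g-w_0+\sum_{Q\text{ not satisfied by }\xi}b_Q\big)$ |
| Target $j$ in group $g$ | 1 | $\pi_j+\kappa o_g+\kappa'w_0$ |

Here $\kappa\in\Lambda^{-3}\mathbb Z$ and $\kappa'\in\mathbb Z$ satisfy $|\kappa|+|\kappa'|=O(N)$. There are $O(n/N^2)$ non-target points. We allow any $M$ for which the total is at most $n$, and pad to $n$ with zero vectors. All feature entries are integers bounded by $\Lambda^6$.

**What training computes.** Set $X_i=1$ exactly when selector $i$ is in $S$. Let $\chi_g$ indicate that $(X,\xi)$ satisfies $\phi$ for some $\xi\in V_g$.

Let $s$ be the sigmoid, and let $\psi(a)$ be the unique solution of $w=a\,s(-w)$. Put
$$
\psi_*=\psi(W/2),\qquad \mu=\psi(\Lambda^8).
$$
Finally, let $A$ count the anchors in $S$. Let $\mathcal G$ be the event that $|2A/W-1|\le N^{-3}$ and that $S$ contains a copy of every clause point and every witness point.

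**Lemma 4.3 (Training Evaluates the Formula).** *We have $\mathbb P(\mathcal G^c)\le3e^{-N^2/2}$. On $\mathcal G$, every target $j$ in group $g$ satisfies*
$$
m_j=a_j+\mathbf 1[j\in S]\,\Lambda^8s(-m_j),\qquad a_j=(\kappa\chi_g+\kappa')\psi_*+O(N^{-2}).
$$

Call $\xi$ *extendable* if some selector assignment completes it to a solution of $\phi$.

**Proposition 4.4 (Vulnerability of the Targets).**

*(a) Take $\kappa'=0$ and $\kappa\psi_*=\mu+1/N+O(N^{-2})$. The targets of group $g$ are covered if $V_g$ contains an extendable assignment, and exposed otherwise. Moreover, for a covered target, every test that sees only its margin plus uniform noise of a fixed positive width has TPR $o(1)$ at FPR $\alpha$.*

*(b) Take $R=M=1$ and $\kappa'=-\kappa=N$. The target is leaking if $V_1$ contains an extendable assignment, and inert otherwise.*

### 4.5 Discussion

**Other attacks.** The last sentence of Proposition 4.4(a) shows that the hardness is not specific to thresholds. With a little noise on the margin, covered targets also defeat LiRA and the Neyman–Pearson test, while exposed targets remain identifiable.

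**Free models.** Both lower bounds persist if the algorithm receives $\alpha^{-(1-\varepsilon)}$ trained models for free, on subsets of its choice. Training them costs $\tilde O(n\alpha^{-(1-\varepsilon)})$, so we can apply the theorems with a smaller $\varepsilon$.

**The scores of [1].** On $\mathcal P_C^+$, the Hessian is diagonal apart from $O(\log n)$ rows and columns. A Schur complement gives all influence-function and Newton-step scores in $\tilde O(n)$ operations. Theorem 4.2 therefore applies to them when they are evaluated with polylogarithmic precision. Appendix B.5 treats splits into exact halves and rankings of members only, as used in [1].

## 5 Conclusion

With logarithmically many features, assessing loss-threshold vulnerability at a polynomially small FPR $\alpha$ costs $\tilde O(n+1/\alpha)$ operations for linear regression. For logistic regression, the shadow-model cost $n/\alpha$ has the optimal worst-case exponent under SETH. Any guarantee for a much cheaper logistic score must therefore restrict the data.

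The lower bounds are conditional and use constructed pools, and the recall bound uses private features. They also need $\alpha\to0$, since $O(\log n)$ shadow models suffice at fixed FPR and precision. They do not contradict the experiments of [1].

One gap remains. For estimating ASR to a polynomially small additive error $\tau$, Theorem 4.1 rules out time $(n/\tau)^{1-\varepsilon}$, while shadow models use $\tilde O(n/\tau^2)$.

## References

[1] V. Dorseuil, J. Atif, O. Cappé. Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919, 2026.

[2] R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.

[3] N. Carlini, S. Chien, M. Nasr, S. Song, A. Terzis, F. Tramèr. Membership inference attacks from first principles. *IEEE S&P*, 2022.

[4] J. Ye, A. Maddi, S. K. Murakonda, V. Bindschaedler, R. Shokri. Enhanced membership inference attacks against machine learning models. *ACM CCS*, 2022.

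[5] M. Aerni, J. Zhang, F. Tramèr. Evaluations of machine learning privacy defenses are misleading. *ACM CCS*, 2024.

[6] J. Jälkö, G. Pradhan, O. Räisä, A. Honkela. On reliability of membership inference vulnerability evaluation. arXiv:2605.25819, 2026.

[7] J. Pollock, I. Shilov, E. Dodd, Y.-A. de Montjoye. Free record-level privacy risk evaluation through artifact-based methods. *USENIX Security*, 2025.

[8] I. Rubinstein, S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. *ICML*, 2026.

[9] A. Gilbert, A. McMillan. Property testing for differential privacy. arXiv:1806.06427, 2018.

[10] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. *ICALP*, 2020.

[11] M. Haghifam, A. Smith, J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

[12] A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NeurIPS*, 2017.

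[13] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.

[14] D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.

[15] R. Beigel, M. Kummer, F. Stephan. Approximable sets. *Information and Computation*, 1995.

[16] P. J. McCarthy. Pseudo-replication: half samples. *Review of the International Statistical Institute*, 1969.

[17] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989. See also L. Levin, Randomness and nondeterminism, *Journal of Symbolic Logic*, 1993.

[18] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 2001.

[19] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

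## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.1 (Estimation from Shadow Models)

Write $\mathrm{FP}(t)=\mathbb P_{\rm OUT}(\ell_i<t)$ and $\mathrm{TP}(t)=\mathbb P_{\rm IN}(\ell_i<t)$. Estimate any probability $\mathbb P_{\rm OUT}(E)$ by $2/B$ times the number of sets $S_b$ that omit $i$ and satisfy $E$. Do the same for IN. These estimates are unbiased, and by pairwise independence the estimate of a probability $P$ has variance at most $2P/B$.

Let $\hat t=\sup\{t:\widehat{\mathrm{FP}}(t)\le(1-\tau/2)\alpha\}$, and return $T_i=\widehat{\mathrm{TP}}(\hat t)$. This requires only sorting the losses.

Let $t_0\le t_1$ be the largest thresholds at which $\mathrm{FP}$ is at most $(1-\tau)\alpha$ and at most $\alpha$, respectively. By maximality, $\mathbb P_{\rm OUT}(\ell_i\le t_1)>\alpha$. By Chebyshev's inequality, each of the following fails with probability at most $8/(B\alpha\tau^2)$:

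- the estimate of $\mathbb P_{\rm OUT}(\ell_i\le t_1)$ exceeds $(1-\tau/2)\alpha$;
- $\widehat{\mathrm{FP}}(t_0)\le(1-\tau/2)\alpha$.

Together they give $t_0\le\hat t\le t_1$. Each of $\widehat{\mathrm{TP}}(t_0)$ and $\widehat{\mathrm{TP}}(t_1)$ has error above $\tau$ with probability at most $2/(B\tau^2)$. Hence $\mathrm{TP}(t_0)-\tau\le T_i\le\mathrm{TP}(t_1)+\tau$, except with probability at most $20/(B\alpha\tau^2)\le1/4$. ∎

### A.2 Proof of Lemma 3.2 (Batched Shadow Models)

Write $B=2^d$. For each $j$, independently draw a uniform sign $\sigma_j$ and a uniform vector $a_j\in\mathbb F_2^d$. For $b\in\mathbb F_2^d$, define
$$
S_b=\{j:\sigma_j(-1)^{\langle a_j,b\rangle}=1\}.
$$
For $b\ne b'$, the two signs that determine the memberships of $j$ are independent and uniform. Different indices are independent, so the sets are uniform and pairwise independent.

Put $v_j=(x_jx_j^\top,y_jx_j)$ and $G(a)=\sum_{j:a_j=a}\sigma_jv_j$. Then
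$$
\sum_{j\in S_b}v_j=\frac12\sum_jv_j+\frac12\sum_a(-1)^{\langle a,b\rangle}G(a).
$$
One pass over the pool builds $G$. A fast Walsh–Hadamard transform then gives all $B$ sums in $O(Bp^2\log B)$ operations. Each sum specifies the normal equations of one model, which are solved in $O(p^3)$ operations. ∎

### A.3 Proof of Theorem 3.3 (Distribution-Free Assessment)

Let $\mathrm{adv}_i=2\,\mathrm{ASR}_i-1$ and $J=\{i:\mathrm{adv}_i>\tau/4\}$.

**The set $J$ is small.** For $i\in J$, choose a threshold $t_i$ attaining $\mathrm{ASR}_i$, and put $\sigma_i=2\cdot\mathbf 1[i\in S]-1$. Then
$$
\mathbb E\sum_{i\in J}\sigma_i\mathbf 1[\ell_i(S)<t_i]=\frac12\sum_{i\in J}\mathrm{adv}_i\ge\frac{|J|\tau}{8}.
$$
The indicators are determined by the position of $\hat\theta_S$ relative to at most $2n$ fixed hyperplanes. These divide $\mathbb R^p$ into at most $(4n+1)^p$ faces.

For $L$ fixed vectors in $\{0,1\}^J$, the expected maximum inner product with uniform signs is at most $\sqrt{2|J|\log L}$, by the standard sub-Gaussian maximal inequality. Thus $|J|\le128\,p\log(4n+1)/\tau^2$.

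**Screening.** Train $O(\tau^{-2}\log n)$ independent shadow models. By the Dvoretzky–Kiefer–Wolfowitz inequality, they estimate every $\mathrm{adv}_i$ within $\tau/8$, with probability at least $1-1/(2n)$.

Return $T_i=0$ whenever the estimate is at most $3\tau/8$. This is valid because such a point has $\mathrm{TPR}_i(\alpha)\le\alpha+\mathrm{adv}_i\le\tau$. All remaining points belong to $J$.

**Estimation.** Apply Lemmas 3.1 and 3.2 to the remaining points, with $B=\Theta(1/(\alpha\tau^2))$. Take the median over $O(\log n)$ independent repetitions, so that all estimates are valid with probability at least $1-1/(2n)$.

Screening costs $\tilde O((np^2+p^3)/\tau^2)$, and estimation costs $\tilde O(np^2+Bp^3+B|J|p)$. Their sum satisfies the stated bound. ∎

## B Omitted Proofs from Section 4

We use two elementary inequalities:
$$
|w-\psi(a)|\le|w-a\,s(-w)|,\qquad |\psi(a)-\psi(a')|\le|\log(a/a')|. \tag{2}
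$$
The first holds because $w-a\,s(-w)$ has derivative at least 1. For the second, note that $\log a=\log\psi+\log(1+e^\psi)$, whose derivative in $\psi$ is $1/\psi+s(\psi)\ge1$.

The same identity shows that $\psi(a)\to\infty$ and that $1\le\psi(a)\le\log a$ for $a\ge4$. Since $N^2\le D\le2n$ and $\log n=\Theta(N)$, we have $\psi_*,\mu\to\infty$ and $\mu\le96\log D=O(N)$.

### B.1 Proof of Lemma 4.3 (Training Evaluates the Formula)

Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G^c)\le2e^{-N^2/2}+n2^{-W}\le3e^{-N^2/2}$.

Fix $S\in\mathcal G$. In the coordinates $w$, the penalty is $\frac12\sum_v\rho_vw_v^2$ with $\rho_v=\Lambda^{-2\operatorname{lev}(v)}$. The minimizer satisfies
$$
\rho_vw_v=\sum_{j\in S}s(-m_j)\frac{\partial m_j}{\partial w_v}. \tag{3}
$$
Each nonzero point has a unique coordinate of highest level, which we say *owns* it. The owner's coefficient is positive. The absolute values of the other coefficients sum to at most $D$ times that coefficient.

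Let $F_v\ge0$ be the part of the sum in (3) coming from points owned by $v$. Put $U=\max(1,\|w\|_\infty)$ and $\zeta=2U/\Lambda$.

**Step 1: Higher levels barely affect lower levels.** Equation (3) gives
$$
|\rho_vw_v-F_v|\le D\sum_{\operatorname{lev}(v')>\operatorname{lev}(v)}F_{v'} .
$$
We claim that
$$
|w_v-F_v/\rho_v|\le U/\Lambda,\qquad F_v\le2\rho_vU . \tag{4}
$$
Use downward induction on the level. If the second bound holds at all higher levels, then $|w_v-F_v/\rho_v|\le2pDU/\Lambda^2\le U/\Lambda$. This is the first bound at $v$, and it implies the second.

**Step 2: Bounds at each level.** At level 0 we have $F_0=A\,s(-w_0)$. By (2) and (4),
$$
|w_0-\psi(A)|\le\zeta . \tag{5}
$$

Now let $v$ have level 1, 2 or 3. Each point that it owns has margin $\Lambda^2(w_v-r_j)$. Here $r_j$ is a linear form in lower-level coordinates whose coefficients have $\ell_1$-norm at most $D$. Let $r_v^+$ be the maximum of 0 and the values $r_j$ over the owned points in $S$. We claim that
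$$
-\zeta\le w_v\le r_v^++\zeta . \tag{6}
$$
The lower bound follows from (4) and $F_v\ge0$. If the upper bound failed, every owned point in $S$ would have margin at least $\Lambda$. Then $F_v/\rho_v\le n\Lambda^8e^{-\Lambda}\le1/\Lambda$, and (4) would give $w_v\le\zeta$, a contradiction.

For a target $j$ in group $g$, put $a_j=\kappa o_g+\kappa'w_0$. Equation (3) reads
$$
\pi_j=\mathbf 1[j\in S]\,\Lambda^8s(-m_j),\qquad m_j=\pi_j+a_j . \tag{7}
$$
If $m_j\ge\mu$, then $\pi_j\le\Lambda^8s(-\mu)=\mu$. Otherwise $\pi_j<\mu-a_j$. In both cases $0\le\pi_j\le\mu+|a_j|$.

**Step 3: Bounding $U$.** Let $U_l$ be the largest absolute value of a coordinate of level at most $l$. Since $\psi(A),\mu\le D$, Step 2 gives
$$
U_0\le D+\zeta,\qquad U_l\le DU_{l-1}+D+\zeta\quad(1\le l\le4).
$$
Hence $U\le2D^4(D+\zeta)=2D^5+4D^{-8}U$. It follows that $U\le4D^5$ and $\zeta\le8D^{-7}$.

**Step 4: Evaluating the gates.** At levels 1 to 3, (4) now gives $F_v<\Lambda^2/2$. An owned point in $S$ with nonpositive margin would alone contribute at least $\Lambda^2/2$. Therefore $w_v>r_j$ for every owned point in $S$. With (6), this yields $|w_v-r_v^+|\le\zeta$.

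By (5), $w_0>0$. On $\mathcal G$, the exact recursion $w_v=r_v^+$ would give
$$
u_i=w_0X_i,\qquad b_Q=w_0\mathbf 1[X\text{ does not satisfy }Q],\qquad o_g=w_0\chi_g .
$$
For the last identity, the witness $(g,\xi)$ has $r_j=w_0(1-\nu)$, where $\nu$ counts the clauses falsified by $(X,\xi)$.

Each $r_v^+$ is $D$-Lipschitz in the supremum norm, so the actual minimizer satisfies
$$
|o_g-w_0\chi_g|\le(1+D+D^2)\zeta\le16D^{-5}.
$$
By (2) and (5), $|w_0-\psi_*|\le\zeta+|\log(2A/W)|=O(N^{-3})$. Since $|\kappa|+|\kappa'|=O(N)$, we obtain $a_j=(\kappa\chi_g+\kappa')\psi_*+O(N^{-2})$. Equation (7) completes the proof. ∎

### B.2 Proof of Proposition 4.4 (Vulnerability of the Targets)

Let $\beta=\mathbb P(\chi_g=1)$. If $V_g$ contains no extendable assignment, then $\beta=0$. Otherwise
$$
2^{-k}\le\beta\le N^{-\gamma},
$$
where the upper bound comes from the added unit clauses. In that case $\alpha=o(\beta)$ by (1). Also $\mathbb P(\mathcal G^c)$ is smaller than every fixed power of $1/n$. Neither $\mathcal G$ nor $\chi_g$ depends on the membership of any target.

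**Part (a).** This choice has $\kappa=O(N)$, so Lemma 4.3 applies. By that lemma and (2), the target's margin on $\mathcal G$ is as follows, up to $O(N^{-2})$.

| Membership | $\chi_g$ | Margin |
|---|---|---|
| OUT | 0 | $0$ |
| IN | 0 | $\mu$ |
| OUT | 1 | $\mu+1/N$ |

If $\beta=0$, the first two rows show that the target is exposed.

Suppose $\beta>0$. For $t\le\mu+1/(2N)$, the third row gives
$$
\mathbb P_{\rm OUT}(m_j>t+1/n)\ge\beta-\mathbb P(\mathcal G^c)\ge\beta/2>\alpha .
$$
For larger $t$, the second row gives $\mathbb P_{\rm IN}(m_j>t)\le\beta+\mathbb P(\mathcal G^c)=o(1)$. So the target is covered.

Now consider any test of the noisy margin, and let $T(x)$ be its probability of declaring membership when the margin is $x$. Uniform noise of fixed width makes $T$ Lipschitz, with a constant that does not depend on the test. By the third row, its FPR is at least $(\beta/2)(T(\mu)-O(1/N))$. An FPR of at most $\alpha$ therefore forces $T(\mu)=o(1)$. By the second row, its TPR is at most $T(\mu)+o(1)=o(1)$.

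**Part (b).** Here $a_j=N(1-\chi_1)\psi_*+O(N^{-2})$. Since $M=1$, we also have $\mu=O(\log N)$ and $\|x_j\|=N^{O(1)}$.

Suppose $\beta=0$. The objective is 1-strongly convex. Evaluating the gradient of the IN objective at the OUT minimizer gives
$$
\|\hat\theta_{S\cup\{j\}}-\hat\theta_{S\setminus\{j\}}\|\le\|x_j\|\,s\big(-m_j(S\setminus\{j\})\big).
$$
The expectation of the right side is at most $\|x_j\|\big(e^{-N\psi_*/2}+\mathbb P(\mathcal G^c)\big)$. As $\psi_*\to\infty$, this is smaller than every fixed power of $1/n$. So the target is inert.

Suppose $\beta>0$, and take $I=[\mu-1,\mu+1]$. On $\mathcal G\cap\{\chi_1=1\}$, the IN margin is $\mu+o(1)$, so $\mathbb P_{\rm IN}(m_j\in I)\ge\beta/2\ge\alpha$. On $\mathcal G$, the OUT margin is either $o(1)$ or $N\psi_*+o(1)$. Both values are at distance greater than 1 from $I$.

Finally, adding the optimality inequalities of the two minimizers shows that $\ell_j(S\setminus\{j\})\ge\ell_j(S\cup\{j\})$ for every $S$. On $\mathcal G\cap\{\chi_1=1\}$, the difference is $\log2-o(1)$. Thus $\mathbb E[\Delta\ell_j]\ge\beta/4\ge\alpha$, and the target is leaking. ∎

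### B.3 Proof of the Lower Bound in Theorem 4.1

Put
$$
\varepsilon'=\frac12\min\Big\{\varepsilon,\frac1{1+\gamma},\frac\gamma{1+\gamma}\Big\},
$$
and let $c$ be the constant that SETH supplies for $\varepsilon'$. Given $\phi$, build the pool with $R=M=1$ and $V_1=\{0,1\}^h$, using the corresponding part of Proposition 4.4. In part (a), $\kappa$ is computed by bisection in time $N^{O(1)}$.

Here $p=O(\log n)$ and $D=O(\log^2n)$, so the pool lies in $\mathcal P_C$ for some $C=C(\gamma,c)$. Building it takes time $nN^{O(1)}=2^{N/(1+\gamma)}N^{O(1)}$.

By Proposition 4.4, solving either problem on the target decides whether $\phi$ is satisfiable. By (1), an algorithm with the stated running time would do this in total time $2^{(1-2\varepsilon')N}N^{O(1)}$. This contradicts SETH. ∎

### B.4 Proof of the Lower Bound in Theorem 4.2

Choose $\varepsilon'$ and $c$ as in B.3. Use Proposition 4.4(a) with the largest possible $M$, so that $RM=n-O(n/N^2)$. These pools lie in $\mathcal P_C^+$ for some $C=C(\gamma,c,R)$.

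Suppose the algorithm exists. We enforce its time limit and its list-size limit on all inputs. To decide $\phi$, start with $V=\{0,1\}^h$ and repeat the following while $|V|\ge R$.

1. Partition $V$ into parts $P_1,\dots,P_R$ whose sizes differ by at most one.
2. Build the pool with $V_g=V\setminus P_g$.
3. Run the algorithm $N^2$ times independently. Let $f_g$ be the average fraction of group $g$ that appears in its lists.
4. Delete from $V$ a part $P_g$ for which $f_g$ is smallest.

Each round deletes at least a fraction $1/(2R)$ of $V$, so there are $O(N)$ rounds.

We claim that if $V$ contains an extendable assignment before a round, it still does afterwards, except with probability $e^{-\Omega(N^2)}$. This is immediate if two different parts contain extendable assignments.

Otherwise, they all lie in one part $P_{g^*}$. By Proposition 4.4(a), group $g^*$ is exposed and every other group is covered. There are only $O(n/N^2)$ non-targets, so the pool is $R$-separated. The recall guarantee then gives $\mathbb Ef_{g^*}\ge f'-o(1)$. By Hoeffding's inequality, $f_{g^*}>(f+f')/2$ except with probability $e^{-\Omega(N^2)}$. The size limit gives
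$$
\min_gf_g\le\frac{fn}{RM}=f+o(1).
$$
So $P_{g^*}$ is not deleted, which proves the claim.

At the end, fewer than $R$ witness assignments remain. Test each against all $2^k\le2^{\gamma N/(1+\gamma)}N^{O(1)}$ selector assignments. If $\phi$ is satisfiable, this finds a solution with probability $1-o(1)$. The total time is $2^{(1-2\varepsilon')N}N^{O(1)}$, contradicting SETH. ∎

### B.5 Matching Upper Bounds and Variants of the Protocol

**Training time.** Comparison with $\theta=0$ gives $\|\hat\theta_S\|\le\sqrt{2n}$. For fixed shared weights, each private weight solves its own one-dimensional convex problem, which bisection handles in polylogarithmic time. What remains is a convex problem in $O(\log n)$ variables, whose value and gradient take $\tilde O(n)$ time to approximate. The ellipsoid method solves it to any fixed inverse-polynomial error in $\tilde O(n)$ time. By strong convexity, this gives a deterministic solver whose margins all have error at most $1/(2n)$.

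**Theorems 4.1(a) and 4.2.** For this solver, an exposed point has $\mathrm{TPR}_i(\alpha^2)\ge1-\alpha^2$. A covered point has $\mathrm{TPR}_i(\alpha)\le1/10$, because of the slack $1/n$ in the definition. Apply Lemma 3.1 with independent training sets and $\tau=1/4$, and compare the estimate with $1/2$. This solves Theorem 4.1(a) with $O(1/\alpha)$ runs.

For Theorem 4.2, take medians over $O(\log n)$ repetitions and list the points whose estimate exceeds $1/2$. With probability $1-o(1)$, the list contains every exposed point and no covered point. Its size is then at most $n/R+2n/\log n\le fn$.

**Theorem 4.1(b).** Draw $\lceil4/\alpha\rceil$ sets $S$, and train with and without $i$ on each. Answer "leaking" if some pair of computed margins differs by more than $1/2$. For a leaking point, each pair does so with probability at least $\alpha-\alpha^2$. For an inert point, Markov's inequality bounds that probability by $4\alpha^2$. The answer is therefore correct with probability at least $2/3$ for large $n$.

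**Exact halves.** The lower bounds in Theorems 4.1(a) and 4.2 also hold when $S$ is uniform among sets of size $n/2$. Conditioning on this size multiplies $\mathbb P(\mathcal G^c)$ by at most $n+1$. It changes the probability of each membership pattern of the $k$ selectors and one target by a factor $1+O(k^2/n)$. The margin formulas hold for each fixed $S\in\mathcal G$. The argument for Proposition 4.4(a) therefore goes through with $\beta(1+o(1))$ in place of $\beta$.

**Ranking members only.** Suppose a method lists a fraction $f$ of the members of a random training set, with expected recall $f'$ among the exposed members. Run it on $S$ and on its complement, and merge the two lists. In an $R$-separated pool, each half contains a fraction $1/2+o(1)$ of the exposed points with probability $1-o(1)$. The merged list has size at most $fn$ and expected recall at least $f'-o(1)$, so Theorem 4.2 applies to such methods as well. ∎
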